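# Strong Hidden Convexity and Its Sharp Modulus in Scaled Gaussian Covariance Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider Tyler's covariance estimator and its scale invariant shrinkage versions, with $n$ samples in dimension $p$. Their objectives are known to be geodesically convex. We determine how convex they are. For any data admitting a minimizer, the Hessian modulo scale is at least $\mu/\kappa$ at every matrix, where $\mu$ is its least eigenvalue at the minimizer and $\kappa$ is the condition number relative to the minimizer. The power of $\kappa$ is optimal. We then compute $\mu$ for scaled Gaussian samples, with high probability and up to a factor $1+O(n^{-1/12})$. Without regularization it equals $(1-p/n)\,m/(m+2)$ whenever $m=\min(p,n-p)\ge2$, and asymptotically no data set does better. For shrinkage with weight $\alpha$ towards a given matrix, we find an explicit formula for every true covariance, provided that $p/(n(1+\alpha))$ lies in $[n^{-3/5},1-n^{-3/5}]$. This allows $n<p$. As an application, for $n>p$ scaled Gaussian samples and any start independent of them, Tyler's iteration reaches accuracy $\delta$ in $O(\frac{n}{n-p}\log\frac n\delta)$ steps with probability $1-O(1/n)$, whatever the true covariance.**

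***Index Terms*—Covariance estimation, geodesic strong convexity, regularization, robust statistics, Tyler's estimator.**

## I. Introduction

Covariance matrices must often be estimated from heavy tailed data with few samples per dimension. A standard solution is Tyler's estimator [1], possibly shrunk towards a target. Its objective is nonconvex, but Auderset, Mazza and Ruh showed that it is convex along geodesics [2]. Wiesel gave a short proof of this hidden convexity and built a family of regularized estimators on it [3]. Convexity makes every local minimum global. However, it does not say whether the minimum is sharp or nearly flat, or how long it takes to find.

Later work settled existence, uniqueness and strict convexity [4], [5]. Linear convergence of a regularized iteration was proved for sufficiently heavy regularization in [6]. For the unregularized problem, Franks and Moitra used the spectral theory of operator scaling [7] to prove strong convexity near the estimate when $n\ge Cp\log^2p$ [8]. Lau and Ramachandran reduced this requirement to $n\ge Cp$ [9]. In both works the modulus of convexity is an unspecified constant. The resulting bound on the number of iterations is $O(|\log\det\Sigma^{\rm true}|+p+\log(1/\delta))$.

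Our main contribution is a sharp quantitative form of hidden convexity. First, we replace the nonnegativity of the Hessian in [3] by a lower bound $\mu/\kappa$ that holds on the whole cone, for any data admitting a minimizer. Second, we identify the modulus $\mu$ for scaled Gaussian samples. For Tyler's estimator, with high probability,

$$\mu\approx\Big(1-\frac pn\Big)\frac m{m+2},\qquad m=\min(p,n-p),$$

uniformly over $2\le p\le n-2$. For $n=p+1$ the modulus is exactly $1/p$. Thus every $n>p$ is covered. For shrinkage to a target, with $\beta=p/(n(1+\alpha))\in[n^{-3/5},1-n^{-3/5}]$, we obtain

$$\frac1\mu\approx\max\Big\{\frac1{1-\beta},\ \omega+\frac{\alpha\beta}{(1+\alpha)(1-\beta)}\Big\},$$

where $\omega\ge1$ is an explicit measure of the mismatch between the target and the true covariance. Finally, we apply these results to the fixed point iterations. For $n\ge2p$, the iteration bound of [9] improves to $O(\log(n/\delta))$, at the price of a failure probability of order $1/n$.

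Several of our tools come from earlier work. Locating Tyler's weights by perturbing equal weights is due to Zhang, Cheng and Singer [10]. See [6], [11], [12] for regularized estimators. The constant $p/(p+2)$ is classical in the large sample theory [1], [13]. We also use Naimark complements of frames [14] and the leave-one-out method of random matrix theory [15]. The potential function in Section V is the matrix version of one introduced by He for the Sinkhorn algorithm [16].

Section II recalls the estimators. Section III treats arbitrary samples, and Section IV computes the modulus. Section V deals with the iterations, and Section VI lists what remains open.

Throughout, $p\ge2$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector, or the largest absolute row sum of a matrix. We write $\operatorname{osc}z=\max_iz_i-\min_iz_i$ and $\operatorname{cond}(\Sigma)=\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$. The standard unit vectors are $e_i$, and $\mathbf 1$ is the all ones vector. A *direction* is a symmetric $p\times p$ matrix with zero trace. The constants $C,c>0$, and those in $O(\cdot)$, are absolute. Probabilistic statements are vacuous for bounded $n$, so their proofs assume that $n$ is large.

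## II. Background

In the scaled Gaussian model we observe $x_i=\nu_iu_i$ for $i=1,\dots,n$. The $u_i$ are independent $\mathcal N(0,\Sigma^{\rm true})$ vectors with $\Sigma^{\rm true}\succ0$, and the $\nu_i$ are arbitrary nonzero scalars. With $s_i=x_i/\|x_i\|$, Tyler's objective is

$$l(\Sigma)=\frac pn\sum_{i=1}^n\log(s_i^T\Sigma^{-1}s_i)+\log\det\Sigma.\tag{1}$$

More generally, take finitely many nonzero $A_i\succeq0$ and weights $a_i>0$ with $\sum_ia_i=p$. Consider

$$f(\Sigma)=\sum_ia_i\log\operatorname{Tr}\{A_i\Sigma^{-1}\}+\log\det\Sigma\tag{2}$$

and the iteration

$$\Sigma_{k+1}=\sum_i\frac{a_iA_i}{\operatorname{Tr}\{A_i\Sigma_k^{-1}\}}.\tag{3}$$

For $\alpha\ge0$, put

$$\beta=\frac p{n(1+\alpha)}.\tag{4}$$

The following estimators of [3] have this form, after dividing the penalized objectives by $1+\alpha$.

- *Tyler's estimator:* $A_i=s_is_i^T$ with weights $p/n$.
- *Diagonal estimator:* $A_i=\operatorname{diag}\{[s_i]_j^2\}$ with weights $p/n$.
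- *Shrinkage to a target $T\succ0$, including the identity:* $A_i=s_is_i^T$ with weights $\beta$, and $A_0=T$ with weight $a_0=p-n\beta$.
- *Shrinkage to a diagonal matrix:* $A_i=s_is_i^T$ with weights $\beta$, and the $p$ matrices $e_je_j^T$ with weights $\alpha/(1+\alpha)$.

Define the unit trace matrices

$$\rho_i=\frac{\Sigma^{-1/2}A_i\Sigma^{-1/2}}{\operatorname{Tr}\{A_i\Sigma^{-1}\}}.\tag{5}$$

Along the geodesic $\Sigma^{1/2}e^{tX}\Sigma^{1/2}$, the first derivative of $f$ at $t=0$ is $\operatorname{Tr}\{X(I-\sum_ia_i\rho_i)\}$. The second derivative is

$$H_\Sigma(X)=\sum_ia_i\big[\operatorname{Tr}\{\rho_iX^2\}-\operatorname{Tr}\{\rho_iX\}^2\big].\tag{6}$$

Hidden convexity is the statement $H_\Sigma\ge0$. It implies that the minimizers are the solutions of $\sum_ia_i\rho_i=I$, that is, the fixed points of (3). Given a minimizer $\hat\Sigma$, we define

$$\mu=\min_{\text{directions }X\ne0}\frac{H_{\hat\Sigma}(X)}{\|X\|^2},\qquad \kappa(\Sigma)=\operatorname{cond}(\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}).\tag{7}$$

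Rescaling an $A_i$ changes neither (3) nor (5), so we may replace $s_i$ by $u_i$. A change of basis $A_i\mapsto BA_iB^T$, $\Sigma\mapsto B\Sigma B^T$ commutes with (3) and conjugates all the $\rho_i$ by one orthogonal matrix. It therefore preserves $\mu$ and $\kappa$.

We use three standard concentration inequalities.

- If $g\sim\mathcal N(0,I)$, $0\preceq L\preceq I$, $\operatorname{Tr}L\le K$ and $0<\eta\le1$, then [17]
$$\Pr\big(|g^TLg-\operatorname{Tr}L|>\eta K\big)\le2e^{-c\eta^2K}.\tag{8}$$
- A polynomial of degree at most four in Gaussian variables is more than $s$ standard deviations from its mean with probability at most $Ce^{-c\sqrt s}$ [18, Th. 6.7].
- If a function of $n$ independent variables changes by at most $d$ when one variable changes, then it exceeds its mean by $s$ with probability at most $e^{-2s^2/(nd^2)}$ [19].

## III. Strong Convexity for Arbitrary Samples

In this section, we show that the data at one point bound the Hessian at every other point. The idea is to carry a direction to the reference point by a similarity, giving up its symmetry.

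*Lemma 1:* Normalize $\operatorname{Tr}A_i=1$. Let $S=\sum_ia_iA_i$, and let $\lambda$ be the maximum of $\sum_ia_i\operatorname{Tr}\{A_iX\}^2$ over unit directions. If $\gamma=\lambda_{\min}(S)-\lambda\ge0$, then $H_\Sigma(X)\ge\gamma\|X\|^2/\operatorname{cond}(\Sigma)$ for all $\Sigma\succ0$ and all directions $X$.

*Proof:* Let $Y=\Sigma^{1/2}X\Sigma^{-1/2}$ and $c_i=\operatorname{Tr}\{\rho_iX\}$. The $i$th bracket in (6) is

$$\begin{aligned}\operatorname{Tr}\{(X-c_iI)\rho_i(X-c_iI)\}&=\frac{\operatorname{Tr}\{\Sigma^{-1}(Y-c_iI)A_i(Y-c_iI)^T\}}{\operatorname{Tr}\{A_i\Sigma^{-1}\}}\\&\ge\frac{\operatorname{Tr}\{YA_iY^T\}-\operatorname{Tr}\{A_iY\}^2}{\operatorname{cond}(\Sigma)}.\end{aligned}\tag{9}$$

Here we bounded $\Sigma^{-1}$ by its extreme eigenvalues and then minimized over $c_i$. The number $\operatorname{Tr}\{A_iY\}$ depends only on the symmetric part of $Y$, which is a direction of norm at most $\|Y\|$. Summing (9) with weights $a_i$ gives $H_\Sigma(X)\ge\gamma\|Y\|^2/\operatorname{cond}(\Sigma)$. Finally, $\|Y\|^2\ge\operatorname{Tr}Y^2=\|X\|^2$. ■

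*Proposition 1:* Suppose that $f$ has a minimizer. Then, for all $\Sigma\succ0$ and all directions $X$,

$$H_\Sigma(X)\ge\frac{\mu}{\kappa(\Sigma)}\|X\|^2.\tag{10}$$

The modulus $\mu$ is positive if and only if the minimizer is unique up to scale. For no data set does (10) hold with a smaller power of $\kappa(\Sigma)$ and a positive constant.

*Proof:* Change basis so that $\hat\Sigma=I$. In Lemma 1 we then have $S=I$ and $\gamma=1-\lambda=\mu$, which gives (10).

If $\mu>0$, uniqueness follows from (10). If $\mu=0$, there is a nonzero direction with $(X-c_iI)A_i=0$ for all $i$. Then $f(e^{tX})$ is affine in $t$ and minimal at zero, so it is constant.

For the last claim, choose a unit vector $v$ with $v^TA_iv>0$ for all $i$. Put $\Pi=I-vv^T$ and $\Sigma=vv^T+\kappa\Pi$ with $\kappa\ge1$, and let $X$ be the traceless part of $\Pi$. Then

$$H_\Sigma(X)\le\sum_ia_i\operatorname{Tr}\{\rho_i\Pi\}\le\frac1\kappa\sum_i\frac{a_i\operatorname{Tr}A_i}{v^TA_iv},$$

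and we let $\kappa\to\infty$. ■

A related bound for a single positive definite term appears in [20]. Strong convexity survives the addition of any geodesically convex penalty. It also applies to the condition number constraint of [3]: on the set $\operatorname{cond}(\Sigma)\le a$, (10) gives the uniform modulus $\mu/(a\operatorname{cond}(\hat\Sigma))$.

To compute $\mu$, we express it through vectors indexed by the samples.

*Lemma 2:* Suppose that (2) has at least two terms, and evaluate the $\rho_i$ at a minimizer. Then

$$\mu=\min_{v\text{ nonconstant}}\frac{\sum_{i<j}a_ia_j\operatorname{Tr}\{\rho_i\rho_j\}(v_i-v_j)^2}{\sum_ia_iv_i^2-(\sum_ia_iv_i)^2/p}.\tag{11}$$

*Proof:* Give the space $\{v:\sum_ia_iv_i=0\}$ the squared norm $\sum_ia_iv_i^2$. The map $X\mapsto(\operatorname{Tr}\{\rho_iX\})_i$ sends directions into this space, and its squared norm is $1-\mu$. Its adjoint $v\mapsto\sum_ia_iv_i\rho_i$ has the same norm. Since $\sum_ja_j\operatorname{Tr}\{\rho_i\rho_j\}=1$, the numerator in (11) equals $\sum_ia_iv_i^2-\|\sum_ia_iv_i\rho_i\|^2$. Both numerator and denominator are unchanged by adding a constant to $v$. ■

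## IV. The Modulus in Scaled Gaussian Models

We now consider Tyler's estimator ($\alpha=0$) and shrinkage to a target ($\alpha>0$). By a change of basis, the proofs may assume $T=I$. We fix

$$\eta=n^{-1/6},\qquad\varepsilon=n^{-1/12},\qquad b=\beta(1-\beta),\qquad\xi=\frac{p\alpha}{(1+\alpha)^2}.$$

### A. Balancing the Weights

Assume $\beta<1$. Let $U$ be the $n\times p$ matrix with rows $u_i^T$, and let $G=UU^T$. For $z\in\mathbb R^n$, put $D=\operatorname{diag}\{e^{z_i/2}\}$ and

$$Q(z)=DU\,(U^TD^2U+t^{-1}I)^{-1}U^TD.\tag{12}$$

If $\alpha=0$ we set $t^{-1}=0$, and $Q$ is the projection onto the column space of $DU$. If $\alpha>0$, then $Q=I-(I+tDGD)^{-1}$, and we take the unique $t=t(z)>0$ for which $\operatorname{Tr}Q=n\beta$. It exists because $n\beta<\min(n,p)=\operatorname{rank}G$ almost surely.

In both cases $0\preceq Q\preceq I$, $\operatorname{Tr}Q=n\beta$, and $Q$ is unchanged by adding a constant to $z$. Write

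$$q_i=Q_{ii},\qquad r_i=[Q-Q^2]_{ii},\qquad\sigma=\sum_ir_i.$$

Almost surely $0<q_i<1$. Let $\psi=r/\sigma$ if $\alpha>0$. If $\alpha=0$, then $r=0$ and we let $\psi=\mathbf 1/n$.

Call $z$ *balanced* if $q_i=\beta$ for all $i$. In that case $\hat\Sigma=U^TD^2U+t^{-1}I$ satisfies

$$e^{z_i}=\frac\beta{u_i^T\hat\Sigma^{-1}u_i},\qquad t^{-1}=\frac{p-n\beta}{\operatorname{Tr}\hat\Sigma^{-1}}.$$

It is therefore a fixed point of (3), and a minimizer. The coefficient in (11) is $Q_{ij}^2$ between two samples. Between sample $i$ and the target it is $\beta-\sum_jQ_{ij}^2=r_i$. Hence

$$\mu=\min_{v\perp\mathbf 1,\ v_0\in\mathbb R}\frac{\sum_{i<j}Q_{ij}^2(v_i-v_j)^2+\sum_ir_i(v_i-v_0)^2}{\beta\|v\|^2+\xi v_0^2}.\tag{13}$$

Here $v\in\mathbb R^n$, the denominator must be nonzero, and $v_0$ is absent if $\alpha=0$.

*Lemma 3:* Suppose that

$$n^{-3/5}\le\beta\le1-n^{-3/5}.\tag{14}$$

With probability at least $1-Ce^{-cn^{1/15}}$, there is a balanced $z^*$ with $\operatorname{osc}z^*=O(\eta)$, and

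$$\frac1\mu=(1+O(\varepsilon))\max\Big\{\frac1{1-\beta},\ \frac\xi{\sigma(0)}\Big\}.\tag{15}$$

The second entry is omitted if $\alpha=0$.

*Proof:* Balanced vectors are the fixed points, modulo constants, of

$$F_i(z)=z_i-\log\frac{q_i(z)}{1-q_i(z)}.$$

We show that $F\circ F$ is a strong contraction near zero. This gives both the fixed point and the spectrum needed in (13).

*Step 1: The Jacobian.* For fixed $t$, the derivative of $Q$ along $v$ is

$$\dot Q=\tfrac12(VQ+QV)-QVQ,\qquad V=\operatorname{diag}\{v_i\}.\tag{16}$$

The right side is unchanged when $Q$ is replaced by $I-Q$, and its trace is $r^Tv$. Varying $\log t$ has the same effect as adding a constant to $z$. Thus the derivative with $t=t(z)$ is (16) with $v$ replaced by $v-(\psi^Tv)\mathbf 1$. This also holds for $\alpha=0$, where (16) vanishes for $v=\mathbf 1$.

Let $N_{ij}=Q_{ij}^2/b$ for $i\ne j$, and $N_{ii}=0$. Taking the diagonal of (16) shows that the Jacobian of $F$ is

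$$J_{ij}=\frac{bN_{ij}+r_i\psi_j}{q_i(1-q_i)}.\tag{17}$$

Since $b\sum_jN_{ij}+r_i=q_i(1-q_i)$, the matrix $J$ is stochastic. Therefore $F$ is nonexpansive in the seminorm $\operatorname{osc}$.

*Step 2: Estimates at zero.* The law of $U$ is invariant under left multiplication by orthogonal matrices, whatever $\Sigma^{\rm true}$ is. Also, $t(0)$ depends only on the eigenvalues of $G$. Hence $Q(0)$ is distributed as a uniformly random rotation of its eigenvalue matrix $\Lambda$, with the rotation independent of $\Lambda$.

Put $\phi=\sigma(0)/(nb)$. Concavity of $s(1-s)$ gives $0\le\phi\le1$. Thus $\Lambda-\Lambda^2$ has trace at most $2nb$, and so does one of $\Lambda$ and $I-\Lambda$. Note that $2nb\ge n^{2/5}$. For either of these two matrices $L$, and a uniform unit vector $y=g/\|g\|$, applying (8) to $L$ and to $I$ gives

$$y^TLy=\operatorname{Tr}L/n+O(\eta b).$$

We use this for the rotated vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$. By a union bound, with the stated probability and for all $i\ne j$,

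$$q_i=\beta+O(\eta b),\qquad Q_{ij}=O(\eta b),\qquad r_i=b(\phi+O(\eta)).\tag{18}$$

In particular, the row sums of $N$ are $1-\phi+O(\eta)$.

We claim that every entry of $N^2$ is at least $((1-\phi)^2-C\eta)/n$. On the diagonal this follows from the Cauchy–Schwarz inequality. For $i\ne j$, let $h=(Q_{ik})_{k\ne i,j}$ and $h'=(Q_{jk})_{k\ne i,j}$. By (18), both have squared norm $b(1-\phi+O(\eta))$. Their joint law is rotation invariant in $\mathbb R^{n-2}$, so we can represent them as

$$h=\|h\|\,y,\qquad h'=\|h'\|\,(y\cos\theta+y'\sin\theta),$$

where $(y,y')$ is a uniform orthonormal pair.

Generate this pair by orthonormalizing two independent standard Gaussian vectors. Their joint empirical moments of order at most four have standard deviation $O(n^{-1/2})$. These moments are therefore within $\eta$ of their means, except with probability $Ce^{-cn^{1/6}}$. In that case

$$n\sum_ky_k^4=3+O(\eta),\qquad n\sum_ky_k^3y_k'=O(\eta),\qquad n\sum_ky_k^2y_k'^2=1+O(\eta).$$

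Whatever $\theta$ is, it follows that

$$b^2[N^2]_{ij}=\sum_kh_k^2h_k'^2\ge(1-C\eta)\|h\|^2\|h'\|^2/n.$$

A union bound proves the claim. The row sums of $N^2$ are $(1-\phi)^2+O(\eta)$, so the entrywise lower bound implies

$$\big\|N(0)^2-(1-\phi)^2\mathbf 1\mathbf 1^T/n\big\|_\infty=O(\eta).\tag{19}$$

The rest of the proof is deterministic.

*Step 3: Estimates near zero.* By (18), $\operatorname{osc}F(0)\le C_1\eta$ for an absolute constant $C_1$. Let $\mathcal B_k=\{z:\operatorname{osc}z\le kC_1\eta\}$, and move along the segment from $0$ to some $z\in\mathcal B_6$.

The derivative of $\log(q_i/(1-q_i))$ is $z_i-[Jz]_i=O(\eta)$. Hence $q_i(1-q_i)=b(1+O(\eta))$ on the segment. Next, (16) and its version for $I-Q$ give

$$\|\dot Qe_i\|\le2\operatorname{osc}(z)\min\{\|Qe_i\|,\|(I-Q)e_i\|\}=O(\eta\sqrt b),$$

because $\|Qe_i\|^2\le q_i$ and $\|(I-Q)e_i\|^2\le1-q_i$. The off-diagonal part of $Qe_i$ has squared norm at most $q_i(1-q_i)$. By Cauchy–Schwarz, $\|N(z)-N(0)\|_\infty=O(\eta)$. The identity following (17) then gives $r_i(z)=b(\phi+O(\eta))$. Consequently

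$$\|J(z)-N(0)-\phi\mathbf 1\psi(z)^T\|_\infty=O(\eta).$$

Now use (19) and $N(0)\mathbf 1=(1-\phi)\mathbf 1+O(\eta)$. For $z,z'\in\mathcal B_6$, the product $J(z')J(z)$ is within $O(\eta)$, in $\|\cdot\|_\infty$, of a matrix with identical rows. The product also preserves constants. Therefore

$$\operatorname{osc}\big(J(z')J(z)v\big)\le C\eta\operatorname{osc}v\qquad\text{for all }v.\tag{20}$$

*Step 4: The fixed point.* Work modulo constants. Nonexpansiveness gives $F(\mathcal B_k)\subset\mathcal B_{k+1}$. By (20), $F\circ F$ has Lipschitz constant at most $1/2$ on $\mathcal B_5$. Since $F(F(0))\in\mathcal B_2$, it maps $\mathcal B_4$ into itself and has a fixed point $z^*$ there. The point $F(z^*)\in\mathcal B_5$ is also fixed by $F\circ F$, so it equals $z^*$. Thus $z^*$ is balanced.

*Step 5: The modulus.* At $z^*$ the matrix $J$ is symmetric. By (20), its eigenvalues on $\mathbf 1^\perp$ are $O(\sqrt\eta)=O(\varepsilon)$. The numerator in (13) equals

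$$b\,v^T(I-J)v+\sigma\,(v_0-\psi^Tv)^2.$$

For $v\perp\mathbf 1$, Step 3 gives

$$\sigma(\psi^Tv)^2\le\sigma\|\psi-\mathbf 1/n\|^2\|v\|^2\le2\|r-\sigma\mathbf 1/n\|_\infty\|v\|^2=O(\eta b)\|v\|^2.$$

The numerator is therefore $(1+O(\varepsilon))(b\|v\|^2+\sigma v_0^2)$. This proves (15) with $\sigma(z^*)$ in place of $\sigma(0)$.

For $\alpha>0$, normalize $\min_iz_i^*=0$. By the minimax principle, the nonzero eigenvalues of $DGD$ are $1+O(\eta)$ times those of $G$. The trace constraint and monotonicity give $t(z^*)=(1+O(\eta))t(0)$. Since $\sigma$ is the sum of $s/(1+s)^2$ over the eigenvalues $s$ of $tDGD$, we get $\sigma(z^*)=(1+O(\eta))\sigma(0)$. ■

### B. Tyler's Estimator

The next result gives the modulus for every $n>p$. It also shows that scaled Gaussian samples asymptotically maximize it.

*Proposition 2:* Let $f=l$, $2\le p\le n-2$, $m=\min(p,n-p)$, and

$$\mu^*=\Big(1-\frac pn\Big)\frac m{m+2}.\tag{21}$$

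Every data set admitting a minimizer has $\mu\le(1+Cn^{-1/2})\mu^*$. For scaled Gaussian samples with any $\Sigma^{\rm true}$,

$$\mu\ge(1-Cn^{-1/12})\,\mu^*$$

with probability at least $1-Ce^{-cn^{1/30}}$. If instead $n=p+1$, then $\mu=1/p$ almost surely.

*Proof:* We first reduce to $p\le n/2$. A minimizer exists exactly when $U$ has rank $p$ and a balanced $z$ exists. By (13),

$$\mu=\frac np\min_{v\perp\mathbf 1,\ \|v\|=1}\sum_{i<j}Q_{ij}^2(v_i-v_j)^2,$$

which depends only on the column space of $U$. Let the $p'=n-p$ columns of $U'$ span its orthogonal complement. Then $I-Q$ is the projection onto the column space of $D^{-1}U'$. Thus $z$ is balanced for $U$ if and only if $-z$ is balanced for $U'$. The two projections have the same squared off-diagonal entries. For $p'\ge2$, the modulus $\mu'$ of the rows of $U'$ therefore satisfies

$$p\mu=p'\mu'.\tag{22}$$

The values (21) obey the same relation. For Gaussian $U$ the complement is a uniformly distributed subspace, so $U'$ may be taken standard Gaussian. This completes the reduction. If $p'=1$, the choice $e^{z_i}=U_i'^2$ is balanced and gives $|Q_{ij}|=1/n$ for $i\ne j$. Hence $\mu=1/p$.

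Assume now that $2\le p\le n/2$. At a minimizer, the quadratic form $\frac pn\sum_i\operatorname{Tr}\{\rho_iX\}^2$ on directions has largest eigenvalue $1-\mu$. Its trace is $\frac pn\sum_i\|\rho_i-I/p\|^2=p-1$. Its rank is at most $n-1$, since the $n$ linear forms sum to zero. The rank is also at most the dimension $(p-1)(p+2)/2$ of the space of directions. Therefore

$$\mu\le\min\Big\{\frac{n-p}{n-1},\ \frac p{p+2}\Big\}.$$

The upper bound follows from the first entry if $p\ge\sqrt n$, and from the second otherwise.

If $p\ge n^{2/5}$, the lower bound follows from Lemma 3. Let $p<n^{2/5}$, and change basis so that the $s_i$ are uniform on the sphere. Consider the matrix $S=\frac pn\sum_is_is_i^T$ and the quadratic form $\frac pn\sum_i(s_i^TXs_i)^2$ on directions. Their means are $I$ and $2\|X\|^2/(p+2)$.

Each is an average of independent terms of Hilbert–Schmidt norm at most $p$. Its expected deviation in this norm is thus at most $p/\sqrt n\le\varepsilon$. By the bounded differences inequality, both deviations are at most $2\varepsilon$, except with probability $2e^{-n\varepsilon^2/(2p^2)}\le2e^{-n^{1/30}/2}$. Lemma 1 then applies with

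$$\gamma\ge\frac p{p+2}-4\varepsilon\ge\frac13.$$

For a unit direction $X$ and $0\le t\le25\varepsilon$, we have $\operatorname{cond}(e^{tX})\le e^{50\varepsilon}\le2$. Hence

$$f(e^{tX})-f(I)\ge-2\varepsilon t+t^2/12,$$

which is positive at $t=25\varepsilon$. So $f$ has a local, and hence global, minimizer with $\operatorname{cond}(\hat\Sigma)\le e^{50\varepsilon}$. Lemma 1 gives $\mu\ge\gamma e^{-50\varepsilon}\ge(1-C\varepsilon)\mu^*$. ■

### C. Shrinkage to a Target Matrix

With regularization, the modulus depends on the quality of the target. Let $d_1,\dots,d_p$ be the eigenvalues of $T^{-1}\Sigma^{\rm true}$. Define $\tau>0$ and the mismatch $\omega$ by

$$\pi_j=\frac{\tau d_j}{1+\tau d_j},\qquad\sum_{j=1}^p\pi_j=\frac p{1+\alpha},\qquad\omega=\frac{\xi}{\sum_j\pi_j(1-\pi_j)}.\tag{23}$$

These quantities depend neither on the samples nor on $n$.

*Proposition 3:* Consider scaled Gaussian samples with any $\Sigma^{\rm true}$, a deterministic target $T\succ0$, and $\alpha>0$ satisfying (14). With probability at least $1-Cp\,e^{-cn^{1/15}}$, the regularized objective has a minimizer, unique up to scale, and

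$$\frac1\mu=\big(1+O(n^{-1/12})\big)\max\Big\{\frac1{1-\beta},\ \omega+\frac{\alpha\beta}{(1+\alpha)(1-\beta)}\Big\}.\tag{24}$$

*Proof:* By Lemma 3 and Proposition 1, it remains to evaluate $\sigma=\sigma(0)$. Choose a basis with $T=I$ and $\Sigma^{\rm true}=\operatorname{diag}\{d_j\}$. Then $G=\sum_jd_jg_jg_j^T$ with independent $g_j\sim\mathcal N(0,I_n)$.

Put $t=t(0)$, $R=(I+tG)^{-1}$ and $K=n(1-\beta)\ge n^{2/5}$. We have $\operatorname{Tr}R=K$ and $\operatorname{Tr}R^2=K-\sigma$. Let $R_j(t)$ be defined like $R$, with the $j$th term of $G$ removed. Put $K_j=g_j^TR_jg_j$ and $K_j'=g_j^TR_j^2g_j$. Since $Q=tGR$ and $Q-Q^2=tGR^2$, the Sherman–Morrison formula gives

$$n\beta=\sum_j\frac{td_jK_j}{1+td_jK_j},\qquad\sigma=\sum_j\frac{td_jK_j}{(1+td_jK_j)^2}\,\frac{K_j'}{K_j}.\tag{25}$$

We cannot apply (8) directly to $R_j(t)$, because $t$ depends on $g_j$. By eigenvalue interlacing, both $\operatorname{Tr}R_j-\operatorname{Tr}R$ and $\operatorname{Tr}R_j^2-\operatorname{Tr}R^2$ lie in $[0,1]$. Thus $t$ belongs to the interval

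$$\{t'>0:K\le\operatorname{Tr}R_j(t')\le K+1\},$$

which is independent of $g_j$. Let $R_j^+\succeq R_j(t)\succeq R_j^-$ be the values, or limits, at its two ends. These matrices commute, so their squares are ordered in the same way. The traces of $R_j^\pm$ differ by at most one, and those of their squares by at most two. Applying (8) to $R_j^\pm$ and their squares gives, with the stated probability and for all $j$,

$$K_j=K(1+O(\eta)),\qquad K_j'=K-\sigma+O(\eta K).\tag{26}$$

Compare the first identity in (25) with (23). Monotonicity gives $tK=\tau(1+O(\eta))$. The second identity in (25) then becomes

$$\sigma=\frac\xi\omega\Big(1-\frac\sigma K+O(\eta)\Big).$$

Rearranging gives $\xi/\sigma=(1+O(\eta))(\omega+\xi/K)$. Substituting this into (15) proves (24). ■

Concavity shows that $\omega\ge1$, with equality exactly when $T$ is proportional to $\Sigma^{\rm true}$. Also, $\omega\le\sqrt\chi$, where $\chi=\max_jd_j/\min_jd_j$. To see this, sum the identity

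$$\pi_j(1-\pi_k)=\sqrt{d_j/d_k}\,\sqrt{\pi_j(1-\pi_j)\pi_k(1-\pi_k)}$$

over $j,k$ and apply Cauchy–Schwarz.

Formula (24) has two regimes. While $\omega\le1+\beta/((1+\alpha)(1-\beta))$, the modulus is asymptotically $1-\beta$, as if Tyler's estimator had $n(1+\alpha)$ samples. Beyond this threshold it decreases with the mismatch. For example, if $\alpha=1$, half of the $d_j$ equal $\chi$ and the rest equal one, then $\omega=(1+\sqrt\chi)^2/(4\sqrt\chi)$. A poor target can therefore make the regularized minimum much flatter than the unregularized one.

## V. Fixed Point Iterations

We now turn the modulus into iteration counts. We measure the error by the geodesic distance modulo scale,

$$\operatorname{dist}(\Sigma)=\min_{s>0}\|\log(s\,\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2})\|.$$

The following lemma carries He's argument [16] from positive vectors to positive definite matrices.

*Lemma 4:* If $f$ has a minimizer, then for every $\Sigma_0\succ0$ the iteration (3) satisfies

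$$\operatorname{dist}(\Sigma_k)\le\tfrac12\sqrt p\,\kappa(\Sigma_0)\,e^{-\mu k/4}.\tag{27}$$

*Proof:* Normalize $\hat\Sigma=I$ and $\operatorname{Tr}A_i=1$. The map $\mathcal M(X)=\sum_ia_i\operatorname{Tr}\{A_iX\}A_i$ is self-adjoint, fixes $I$, and has norm $\lambda=1-\mu$ on directions.

Let $w_i=1/\operatorname{Tr}\{A_i\Sigma_k^{-1}\}$. Jensen's inequality gives $w_i\le\operatorname{Tr}\{A_i\Sigma_k\}$, so $\Sigma_{k+1}\preceq\mathcal M(\Sigma_k)$. Moreover,

$$\begin{bmatrix}\Sigma_{k+1}&I\\I&\mathcal M(\Sigma_k^{-1})\end{bmatrix}=\sum_ia_i\begin{bmatrix}w_i&1\\1&w_i^{-1}\end{bmatrix}\otimes A_i\succeq0.$$

Taking a Schur complement gives $\Sigma_{k+1}^{-1}\preceq\mathcal M(\Sigma_k^{-1})$.

Let $c_\pm$ be the cosine of the Frobenius angle between $\Sigma_k^{\pm1}$ and $I$. The Frobenius norm is monotone on positive matrices, so

$$\|\Sigma_{k+1}^{\pm1}\|^2\le\big(\lambda^2+(1-\lambda^2)c_\pm^2\big)\|\Sigma_k^{\pm1}\|^2.$$

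Put $\Phi_k=\|\Sigma_k\|\|\Sigma_k^{-1}\|/p$. The unit vectors along $\Sigma_k$ and $\Sigma_k^{-1}$ have inner product $1/\Phi_k$. The largest eigenvalue of their Gram matrix is $1+1/\Phi_k$, and it bounds $c_+^2+c_-^2$. The arithmetic-geometric mean inequality now gives

$$\Phi_{k+1}-1\le\frac{1+\lambda^2}2(\Phi_k-1)\le\Big(1-\frac\mu2\Big)(\Phi_k-1).$$

Since $1\le\Phi_k\le\Phi_0\le\kappa(\Sigma_0)$, we obtain $\Phi_k^2-1\le e^{-\mu k/2}\kappa(\Sigma_0)^2$. Finally, if $\Sigma_k$ has eigenvalues $e^{\theta_j}$, then

$$\Phi_k^2=\frac1{p^2}\sum_{i,j}\cosh(2\theta_i-2\theta_j)\ge1+\frac4p\operatorname{dist}(\Sigma_k)^2.\qquad\blacksquare$$

The derivative of (3) at the minimizer is $\mathcal M$, so its linearized rate is exactly $1-\mu$. Propositions 2 and 3 identify this rate. For Tyler's iteration it is $p/n+o(1)$ when $p/n$ tends to a limit in $(0,1)$. For shrinkage to a target, on the event of Proposition 3, Lemma 4 gives accuracy $\delta\in(0,1)$ within

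$$O\Big(\Big(\omega+\frac1{1-\beta}\Big)\log\frac{p\kappa(\Sigma_0)}\delta\Big)$$

steps. Without regularization we can also remove the dependence on $\kappa(\Sigma_0)$, because one step reduces it to a power of $n$.

*Proposition 4:* Consider Tyler's iteration on $n>p$ scaled Gaussian samples, with any $\Sigma^{\rm true}$ and any $\Sigma_0\succ0$ independent of the samples. With probability at least $1-C/n$, for every $\delta\in(0,1)$ we have $\operatorname{dist}(\Sigma_k)\le\delta$ whenever

$$k\ge C\,\frac n{n-p}\,\log\frac{\min\{n,\ p\kappa(\Sigma_0)\}}\delta.\tag{28}$$

*Proof:* Proposition 2 gives $\mu\ge(n-p)/(3n)$ with the required probability. By Lemma 4, started at $\Sigma_0$ or at $\Sigma_1$, it suffices to show that $\kappa(\Sigma_1)\le2n^{12}$. Change basis so that $\Sigma^{\rm true}=I$.

Let $L\succeq0$ be fixed with unit trace, and let $g$ be standard Gaussian. For $s>0$ we have $\mathrm E\,e^{-sg^TLg}=\det(I+2sL)^{-1/2}\le(2s)^{-1/2}$. Taking $s=n^4/2$ gives $\Pr(g^TLg\le n^{-4})\le\sqrt e/n^2$. Markov's inequality gives $\Pr(g^TLg\ge n^2)\le1/n^2$. Hence $n$ standard Gaussian vectors satisfy

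$$\max_ig_i^TLg_i\le n^6\min_ig_i^TLg_i\tag{29}$$

with probability at least $1-3/n$.

Both $\Sigma_1$ and $\hat\Sigma$ are positive combinations of the matrices $u_iu_i^T$. By (29) with $L\propto\Sigma_0^{-1}$, the ratio of the largest to the smallest weight in $\Sigma_1$ is at most $n^6$. For $\hat\Sigma$ this ratio is at most $2n^6$, with probability $1-O(1/n)$, in each of three cases.

- If $\min(p,n-p)\ge n^{2/5}$, this follows from $\operatorname{osc}z^*=O(\eta)$ in Lemma 3.
- If $p<n^{2/5}$, the proof of Proposition 2 gives $\operatorname{cond}(\hat\Sigma)\le2$. The weights are proportional to $1/(u_i^T\hat\Sigma^{-1}u_i)$, so we apply (29) with $L=I/p$.
- If $n-p<n^{2/5}$, the weights are the reciprocals of those for the Gaussian matrix $U'$. We use the preceding case, or (29) directly if $n-p=1$.

The product of the two ratios bounds $\kappa(\Sigma_1)$. ■

To compare with [9], take $n\ge2p$, $\Sigma_0=I$ and $\operatorname{Tr}\hat\Sigma=p$. Then $\lambda_{\max}(\hat\Sigma)\le p$ and $\det\hat\Sigma\le e\lambda_{\min}(\hat\Sigma)$. The count (28) is therefore at most of order

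$$\min\{\log n,\ |\log\det\hat\Sigma|+\log p\}+\log(1/\delta).$$

The corresponding bound in [9, Th. 6.1] is of order $|\log\det\hat\Sigma|+p+\log(1/\delta)$.

## VI. Discussion

We strengthened the hidden convexity of Tyler's objective and its shrinkage versions to a global lower bound with optimal decay. For scaled Gaussian samples, we found the leading term of the modulus for all $n>p$, and for shrinkage to a target in the range (14).

Some cases remain open. Proposition 1 and Lemma 4 cover the diagonal estimator and shrinkage to a diagonal matrix, but we did not compute their moduli. Nor did we compute the regularized modulus outside (14). For the condition number constraint we proved strong convexity when Tyler's estimate exists and is unique, but gave no iteration bound. Finally, the error $n^{-1/12}$ has not been optimized, and our failure probabilities are larger than the $e^{-cn}$ obtained in [9] for $n\ge Cp$.
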